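# Entropy Risk for a Parameter of Interest with an Infinite Dimensional Nuisance Parameter

Claude

*Autonomous unpublished manuscript*

(Abbreviated Title: Semiparametric Entropy Risk)

**Abstract**

We extend the Clarke–Barron expansion of the mutual information between a parameter and an i.i.d. sample to a finite dimensional functional $\Psi$ of a parameter of any dimension. Assume differentiability along finite dimensional slices of the prior, a nonsingular efficient variance, and logarithmic tail conditions. Then $I(\Psi;X^n)$ equals the classical expression, formed with the efficient information, minus an explicit nonnegative correction, plus $o(1)$. The correction tends to zero exactly when $\Psi$ has an estimator that is efficient under the joint law of parameter and data. For Gaussian priors and concave log-likelihoods satisfying curvature and moment bounds, we prove that it does tend to zero, however rough the prior, and that the posterior of $\Psi$ is asymptotically normal in relative entropy. This covers a missing data model with merely continuous nuisance functions. For a hierarchical prior in a regression model the correction has a positive limit, which we compute.

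*Key words and phrases.* Mutual information, Bayes risk, efficient influence function, Gaussian process prior, reference prior.

## 1. Introduction

This paper concerns the information that a large sample carries about a finite dimensional feature of its distribution, when the distribution may depend on infinitely many parameters.

Let $\{p_\theta:\theta\in\Omega\}$ be a family of densities and let $\Theta$ have prior $\Pi$. Given $\Theta=\theta$, the observations $X^n=(X_1,\dots,X_n)$ are independent with density $p_\theta$. The parameter of interest is $\Psi=\psi(\Theta)\in\mathbf R^d$, with prior density $w$ and entropy $H(w)$. Write $m_n$ for the density of $X^n$, $m_n(\cdot\mid y)$ for its density given $\Psi=y$, and $D$ for relative entropy. We study

$$I(\Psi;X^n)=\int D\big(m_n(\cdot\mid y)\,\|\,m_n\big)\,w(y)\,dy, \tag{1.1}$$

the Bayes risk under entropy loss that is due to ignorance of $\Psi$.

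When $\Psi=\Theta$ indexes a smooth family with Fisher information $J(\theta)$, Theorem 2.1 of Clarke and Barron (1990) gives

$$I(\Theta;X^n)=\frac d2\log\frac n{2\pi e}+\frac12E\log\det J(\Theta)+H(w)+o(1). \tag{1.2}$$

In general one expects $J^{-1}$ to be replaced by the semiparametric variance bound $V$. This is not always correct. Under a differentiability condition and two tail conditions, our Theorem 2.1 gives

$$I(\Psi;X^n)=\frac d2\log\frac n{2\pi e}-\frac12E\log\det V(\Theta)+H(w)-\Delta_n+o(1), \tag{1.3}$$

where $\Delta_n\ge0$ is the expected relative entropy defined in (2.3). The theorem also determines when $\Delta_n\to0$. As a special case it yields (1.2) without continuity of the prior, soundness of the family, a quadratic expansion of $D$, or an assumed limit for the posterior covariance.

Theorem 2.2 proves that $\Delta_n\to0$ for Gaussian priors and concave log-likelihoods, under curvature, moment and upper tail bounds. It also gives the Bayesian central limit theorem in relative entropy. Its hypotheses involve no estimator, no contraction rate and no bias condition, and it applies in models where the minimax rate for $\psi$ is slower than $n^{-1/2}$. In contrast, Proposition 6.2 gives a smooth model with a $\sqrt n$-consistent estimator in which $\Delta_n$ has a positive limit. All our limits are taken under the joint law of parameter and data. Nothing is claimed at a fixed parameter value.

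We next describe the related literature. Finite dimensional versions of (1.2) are due to Ibragimov and Hasminskii (1973), Efroimovich (1979) and Clarke and Barron (1990, 1994). Clarke (1999) treats posterior normality in relative entropy, and Aras et al. (2019) give nonasymptotic upper bounds on the information. Finitely many nuisance parameters are considered by Ghosh and Mukerjee (1992), Clarke and Wasserman (1993) and Clarke and Yuan (2004). Clarke and Ghosal (2010) allow exponential families of slowly growing dimension.

In finite dimensions, (1.1) can be found by subtracting an expansion of $I(\Theta;X^n\mid\Psi)$ from one of $I(\Theta;X^n)$. In infinite dimensions both terms typically grow faster than $\log n$, and expansions to within $o(1)$ are not available. We know of no earlier general expansion of (1.1) in that case.

Semiparametric Bernstein–von Mises theorems at a fixed parameter require control of a bias term, usually through smoothness; see Castillo and Rousseau (2015), Ray and van der Vaart (2020) and Rosa (2026). Without smoothness the variance bound may be unattainable (Ritov and Bickel 1990; Robins et al. 2009). Closest to our point of view, Ritov et al. (2014) show that a uniformly $\sqrt n$-consistent estimator forces $\sqrt n$-consistency of the posterior for almost every parameter under the prior.

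Our proof first approximates the posterior by a mixture of normal densities. This is a Bayesian counterpart of the convolution theorem of Hájek (1970) and Le Cam, and it adapts the classical device of a normal prior with growing variance (van der Vaart 1998, Chapter 8). We pass to entropies by uniform integrability. That strategy, the use of a pseudo-estimator, and the entropy identity at the end of Section 4 come from Clarke and Barron (1990). For Gaussian priors we start from the familiar Brascamp–Lieb bound on a log-concave posterior variance and show that its average is asymptotically exact.

Section 2 states the conditions and results. The proofs occupy Sections 3, 4 and 5. Section 6 gives applications to missing data, regression and reference priors.

## 2. Conditions and Main Results

The parameter and sample spaces are standard Borel, and $p_\theta(x)$ is a jointly measurable density with respect to a $\sigma$-finite measure $\lambda$. The symbols $P$, $E$ and $o_P$ refer to the joint law, $E_\theta$ is expectation given $\Theta=\theta$, and $P_\theta f=\int fp_\theta\,d\lambda$. "Almost every $\theta$" refers to $\Pi$.

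We write $\|\cdot\|$ for the $L_1$ or variation norm, and $h(\theta,\theta')$ for the $L_2(\lambda)$ distance between $p_\theta^{1/2}$ and $p_{\theta'}^{1/2}$. The normal density is $\phi_{\mu,\Sigma}$, the standard one is $\phi$, and $\zeta$ is a standard normal vector independent of everything else. The posterior law of $\Psi$, and also its density, is $w_n$.

A *slicing* is a one-to-one measurable map $\theta\mapsto(u,\eta)$, defined on a Borel set of prior probability one, with $u\in\mathbf R^k$ and $\eta$ in a standard Borel space. We require that its range have open sections in $u$, and that $U=u(\Theta)$ have a conditional Lebesgue density $\pi(u\mid\eta)$. The slicing is *regular* if, at almost every $\theta=(u,\eta)$, the map $\psi(\cdot,\eta)$ is continuously differentiable near $u$, with derivative $A$ at $u$, and

$$p_{u+t,\eta}^{1/2}=p_\theta^{1/2}\,(1+\tfrac12t^TS)+o(|t|)\quad\text{in }L_2(\lambda).$$

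Here $S$ is the score, and we put $J=P_\theta SS^T$.

**Condition 1.** *There are regular slicings, indexed by $j=1,2,\dots$, and a jointly measurable $\tilde\psi_\theta(x)\in\mathbf R^d$ such that for almost every $\theta$:*

*(i) $\tilde\psi_\theta\in L_2(P_\theta)$, and $A=P_\theta\tilde\psi_\theta S^T$ for every slicing;*

*(ii) the projection of $\tilde\psi_\theta$ on the span of the scores of the $j$th slicing converges to $\tilde\psi_\theta$ in $L_2(P_\theta)$ as $j\to\infty$;*

*(iii) $V(\theta)=P_\theta\tilde\psi_\theta\tilde\psi_\theta^T$ is positive definite and is a measurable function of $P_\theta$.*

Thus $\tilde\psi_\theta$ is the efficient influence function for the directions in which the prior is spread out. We abbreviate $V(\Theta)$ to $V$. The next two conditions keep the posterior density from being too large or too small on rare events.

**Condition 2.** *There are a measurable map $\eta(\theta)$ into a standard Borel space and a function $\rho(\theta)\ge1$, with $E\log\rho(\Theta)<\infty$, such that $\Psi$ has a conditional density $w(\cdot\mid\eta)$ and, for almost every $\theta$, with $\eta=\eta(\theta)$,*

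$$w(\psi(\theta)\mid\eta)\le\rho(\theta),\qquad \Pi\{\theta':h(\theta,\theta')\le r\mid\eta\}\ge \frac{r^d}{\rho(\theta)}\quad(0<r\le1). \tag{2.1}$$

*Also, $\log w(\Psi)$ and $\log\det V$ are integrable.*

Given (2.1), $\log w(\Psi)$ is integrable whenever $E|\Psi|^2<\infty$, because $w(\Psi)/w(\Psi\mid\eta)$ and $\phi(\Psi)/w(\Psi)$ have mean at most one.

**Condition 3.** *For some estimators $T_n=T_n(X^n)$ and some $n_0$, the variables $\log(1+\sqrt n\,|T_n-\Psi|)$, $n\ge n_0$, are uniformly integrable.*

Define the pseudo-estimator and two random densities by

$$\psi_n'=\Psi+\frac1n\sum_{i=1}^n\tilde\psi_\Theta(X_i),\qquad \phi_n=\phi_{\psi_n',V/n},\qquad \bar w_n=E(\phi_n\mid X^n). \tag{2.2}$$

A similar one-step correction of posterior draws is used by Yiu et al. (2025). We call an estimator $T_n$ *efficient* if $\sqrt n(T_n-\psi_n')\to0$ in joint probability. It may depend on the prior. Finally, set

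$$\Delta_n=E\,D(\phi_n\,\|\,\bar w_n),\qquad C_n=\frac d2\log\frac n{2\pi e}-\frac12E\log\det V+H(w). \tag{2.3}$$

**Proposition 2.1.** *Under Condition 1, $E\|w_n-\bar w_n\|\to0$.*

**Theorem 2.1.** *Assume Conditions 1 and 2.*

a) *We have $\limsup_n\,[I(\Psi;X^n)-C_n]\le0$.*

b) *If Condition 3 also holds, then $\Delta_n=O(1)$ and*

$$I(\Psi;X^n)=C_n-\Delta_n+o(1). \tag{2.4}$$

*In this case $I(\Psi;X^n)=C_n+o(1)$ if and only if an efficient estimator exists.*

c) *Suppose that $\Omega$ is open in $\mathbf R^k$, that every slicing in Condition 1 is $u=\theta$, and that $\sqrt n(\hat\theta_n-\Theta)$ is bounded in probability for some estimators $\hat\theta_n$. Then an efficient estimator exists.*

To recover (1.2), take a one-to-one parametrization, $\psi(\theta)=\theta$ and $\eta$ constant, and suppose that the two integrals in (1.2) converge absolutely. Condition 1 then asks only for quadratic mean differentiability with nonsingular $J$ almost everywhere, and $V=J^{-1}$. Clarke and Barron assume a quadratic Bayes risk of order $1/n$. This implies Condition 3, which in turn supplies the estimator needed in c).

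Their hypotheses (2.8)–(2.11), as used in their proof, give for each $\theta$ an ellipsoid with $\theta$ in its closure and volume proportional to $\det I_\varepsilon(\theta)^{-1/2}$. On this ellipsoid

$$w\ge\underline w(\theta),\qquad D(p_\theta\|p_{\theta'})\le\tfrac12(\theta-\theta')^TI_\varepsilon(\theta)(\theta-\theta')\le2\varepsilon,$$

where $\log\underline w$ and $\log\det I_\varepsilon$ are integrable. Shrink the ellipsoid toward $\theta$ by the factor $\min(1,r/\sqrt{2\varepsilon})$. Since $h^2\le D$, this proves (2.1) with $\rho$ a constant multiple of $1+w+(\det I_\varepsilon)^{1/2}/\underline w$. So Theorem 2.1 contains their expansion.

The next theorem removes every hypothesis about estimators.

**Theorem 2.2.** *Let $\Omega\subset\mathbf R^\infty$ be a Borel set that is stable under changes of finitely many coordinates, and let the coordinates of $\Theta$ be independent standard normal. Suppose that, for each $k$, as functions of $u=(\theta_1,\dots,\theta_k)$, $\psi$ is $C^1$ and $\log p_\theta(x)$ is finite, concave and $C^2$. Suppose that Condition 1 holds with these slicings.*

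*Let $-B_k(\theta,x)$ be the Hessian of $\log p_\theta(x)$ in $u$, and let $J_k$ be the information matrix. Assume that for almost every $\theta$ and all $k$,*

$$P_\theta B_k=J_k,\qquad P_\theta B_k^2\le\kappa(\theta)J_k, \tag{2.5}$$

*and that $E|\Psi|^2<\infty$ and $E[(1+\kappa)\operatorname{tr}V]<\infty$.*

a) *The posterior mean $\psi_n^*=E(\Psi\mid X^n)$ is efficient,*

$$nE|\Psi-\psi_n^*|^2\to E\operatorname{tr}V,$$

*and $n\,\mathrm{COV}(\Psi\mid X^n)\to V$ in $L_1(P)$.*

b) *If Condition 2 also holds, then $I(\Psi;X^n)=C_n+o(1)$ and*

$$E\,D\big(w_n\,\|\,\phi_{\psi_n^*,\,\mathrm{COV}(\Psi\mid X^n)}\big)\to0. \tag{2.6}$$

The equality in (2.5) is the usual information identity. Given that identity, the inequality holds whenever $B_k\le\kappa(\theta)\,\mathrm{Id}$. Proposition 6.1 verifies the hypotheses for Gaussian processes with continuous paths. Proposition 6.2 shows that the conclusion can fail when concavity and (2.5) are dropped.

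## 3. Asymptotics of $I(\Psi;X^n)$

Here we prove parts a) and b) of Theorem 2.1, assuming Proposition 2.1. Let

$$\Psi_n^\dagger=\psi_n'+(V/n)^{1/2}\zeta .$$

Its conditional density is $\phi_n$ given $(\Theta,X^n)$, and $\bar w_n$ given $X^n$. Proposition 2.1 therefore says that the laws of $(\Psi,X^n)$ and $(\Psi_n^\dagger,X^n)$ differ by $o(1)$ in variation. Put

$$L_n=\log\frac{w_n(\Psi)}{n^{d/2}},\qquad \bar L_n=\log\frac{\bar w_n(\Psi_n^\dagger)}{n^{d/2}},\qquad \Lambda=\log\frac{\phi_n(\Psi_n^\dagger)}{n^{d/2}}.$$

The variable $\Lambda=-\frac12\log\det(2\pi V)-\frac12|\zeta|^2$ is integrable and does not depend on $n$. From the definitions,

$$I(\Psi;X^n)-C_n=EL_n-E\Lambda,\qquad \Delta_n=E\Lambda-E\bar L_n. \tag{3.1}$$

We repeatedly use the following fact. If $R_n\ge0$ and $ER_n\le1$, then $P(\log R_n>t)\le e^{-t}$, so $\log^+R_n$ is uniformly integrable.

**Lemma 3.1.** *Let $Y_n$ and $Y_n'$ have conditional densities $q_n$ and $q_n'$ given $X^n$, with $E\|q_n-q_n'\|\to0$. For every bounded Lipschitz function $F$,*

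$$EF\big(\log[n^{-d/2}q_n(Y_n)]\big)-EF\big(\log[n^{-d/2}q_n'(Y_n')]\big)\to0.$$

**Proof.** The difference is $E\int[G(q_n)-G(q_n')]$, where $G(x)=xF(\log[n^{-d/2}x])$. The Lipschitz constant of $G$ is at most $\sup|F|+\operatorname{Lip}F$. □

**Lemma 3.2.** *Assume (2.1), and let $K\ge1$. If $\Gamma(x^n)$ is a jointly measurable family of sets of Lebesgue measure at most $K^{-d-3}n^{-d/2}$, then*

$$P\{\Psi\in\Gamma(X^n)\}\le P(\rho>K)+2/K. \tag{3.2}$$

*Consequently $L_n^+$ is uniformly integrable.*

**Proof.** Let $r=1/(K\sqrt n)$, and let $M_\eta$ be the law of $X^n$ given $\eta$. Squared Hellinger distance is subadditive over products. So if $h(\theta,\theta')\le r$, then $P_\theta^n(N)\le P_{\theta'}^n(N)+1/K$ for every event $N$. Average over these $\theta'$ under $\Pi(\cdot\mid\eta)$. When $\rho(\theta)\le K$ this gives

$$P_\theta^n(N)\le 1/K+Kr^{-d}M_\eta(N).$$

Take $N=\{x^n:\psi(\theta)\in\Gamma(x^n)\}$ and integrate over $\{\rho\le K\}$, given $\eta$. For each fixed $x^n$, the first part of (2.1) gives

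$$\Pi\{\rho\le K,\ \psi\in\Gamma(x^n)\mid\eta\}\le K\cdot K^{-d-3}n^{-d/2}.$$

Fubini's theorem yields (3.2).

Now choose $\Gamma=\{y:w_n(y)>K^{d+3}n^{d/2}\}$. Then $P\{L_n>(d+3)\log K\}\le P(\rho>K)+2/K$. The right side is free of $n$ and integrable with respect to $d(\log K)$. □

**Lemma 3.3.** *Let $Y_n$ have conditional density $q_n$ given $X^n$. If $\log(1+\sqrt n|Y_n-T_n|)$ is uniformly integrable for some estimators $T_n$, then so is the negative part of $\log[n^{-d/2}q_n(Y_n)]$.*

**Proof.** Let $g_n(y)=c_dn^{d/2}(1+\sqrt n|y-T_n|)^{-d-1}$, with $c_d$ chosen to make this a density. Then $R_n=g_n(Y_n)/q_n(Y_n)$ has mean at most one, and

$$-\log[n^{-d/2}q_n(Y_n)]=\log R_n-\log c_d+(d+1)\log(1+\sqrt n|Y_n-T_n|).\qquad\square$$

We also need the argument of Doob (1949). The distribution $P_\Theta$ is almost surely a function of $X_1,X_2,\dots$. Hence any measurable function of $P_\Theta$ with values in a separable metric space has estimators that are consistent in joint probability. In particular, there are positive definite estimators $\hat V_n\to V$.

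**Lemma 3.4.** *Under Condition 1, an efficient estimator exists if and only if $E\|\phi_n-\bar w_n\|\to0$.*

**Proof.** If $T_n$ is efficient, then $\hat\phi_n=\phi_{T_n,\hat V_n/n}$ satisfies $E\|\hat\phi_n-\phi_n\|\to0$. Conditioning on $X^n$ gives $E\|\hat\phi_n-\bar w_n\|\to0$, and the triangle inequality applies.

Conversely, let $T_n$ be the vector of coordinate medians of $\bar w_n$. The standard normal distribution function at $\sqrt{n/V_{ii}}\,(T_n-\psi_n')_i$ is within $\|\phi_n-\bar w_n\|$ of $1/2$. So $T_n$ is efficient. □

**Proof of Theorem 2.1, part a).** The ratio $R_n=\bar w_n(\Psi_n^\dagger)/\phi_n(\Psi_n^\dagger)$ has mean one, and $\bar L_n=\Lambda+\log R_n$. Thus $\bar L_n^+$ is uniformly integrable. By Lemma 3.2, so is $L_n^+$. Proposition 2.1 and Lemma 3.1 then give, for each $M$,

$$E\max(L_n,-M)-E\max(\bar L_n,-M)\to0.$$

The function $G(x)=x\max(\log[n^{-d/2}x],-M)$ is convex, and $G(x)+Mx\ge0$. By Jensen's inequality,

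$$E\max(\bar L_n,-M)=E\int G(\bar w_n)\le E\int G(\phi_n)=E\max(\Lambda,-M).$$

Letting $n\to\infty$ and then $M\to\infty$ gives $\limsup EL_n\le E\Lambda$. Now use (3.1). □

**Proof of Theorem 2.1, part b).** We first show that $E\log^+\operatorname{tr}V<\infty$. Let $c$ bound the expectations in Condition 3. By Proposition 2.1,

$$\limsup_nE\min\{M,\log(1+\sqrt n|\Psi_n^\dagger-T_n|)\}\le c\quad\text{for every }M.$$

For any vector $a$, one of $|a+V^{1/2}\zeta|$ and $|a-V^{1/2}\zeta|$ is at least $|V^{1/2}\zeta|$. The symmetry of $\zeta$ therefore gives $E\log(1+|V^{1/2}\zeta|)\le2c$. Also $|V^{1/2}\zeta|\ge(\operatorname{tr}V/d)^{1/2}|\zeta'|$, where $\zeta'$ is the standard normal component of $\zeta$ along a leading eigenvector of $V$. The claim follows.

Next, $\log(1+\sqrt n|\Psi_n^\dagger-T_n|)$ is at most

$$\log(1+\sqrt n|\Psi-T_n|)+\log(1+\sqrt{\operatorname{tr}V})+\log\Big(1+\frac{\sqrt n|\Psi_n^\dagger-\Psi|}{\sqrt{\operatorname{tr}V}}\Big).$$

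The last fraction has second moment $2$, so this bound is uniformly integrable. By Lemma 3.3 and the proof of part a), both $L_n$ and $\bar L_n$ are uniformly integrable for $n\ge n_0$. Lemma 3.1 gives $EL_n-E\bar L_n\to0$. With (3.1), this proves (2.4) and $\Delta_n=O(1)$.

If $\Delta_n\to0$, Pinsker's inequality gives $E\|\phi_n-\bar w_n\|\to0$. Conversely, $E\|\phi_n-\bar w_n\|=E|R_n-1|$, with $R_n$ as in part a). If this tends to zero, then the uniformly integrable sequence $\log R_n=\bar L_n-\Lambda$ tends to zero in probability, so $\Delta_n\to0$. Lemma 3.4 completes the proof. □

## 4. Gaussian priors and normality of the posterior in information

In this section we prove Theorem 2.2. We use Theorem 4.1 of Brascamp and Lieb (1976): if a probability measure $\nu$ on $\mathbf R^k$ has density $e^{-F}$, where $F$ is $C^2$ with positive definite Hessian, then every $C^1$ function $f\in L_2(\nu)$ satisfies

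$$\operatorname{Var}_\nu f\le\int\nabla f^T(\nabla^2F)^{-1}\nabla f\,d\nu. \tag{4.1}$$

When $\nu$ is a posterior and (4.1) is averaged over the data, the Hessian is evaluated at the parameter that generated the data. So no uniform law of large numbers is needed, and it is enough to study one $\theta$ at a time.

Fix $\theta$ satisfying (2.5). Let $S=(S_1,S_2,\dots)$ be the coordinate scores. Let $B(x)$ and $J$ be the infinite matrices with leading blocks $B_k$ and $J_k$, and put $\bar B=n^{-1}\sum_iB(X_i)$. Write $\mathcal V$ for the space of finitely supported sequences. For any real sequence $c$, with initial segments $c_{(k)}$, define

$$|c|_n^2=\sup_{v\in\mathcal V}\{2c^Tv-v^T\bar Bv-|v|^2/n\}=\lim_{k\to\infty}c_{(k)}^T(\bar B_k+\mathrm{Id}/n)^{-1}c_{(k)}.$$

The limit is increasing, and $|\cdot|_n$ is a norm that may take the value $\infty$. Since $\bar B\ge0$,

$$|c|_n^2\le n|c|^2,\qquad |\bar Bg|_n^2\le g^T\bar Bg\quad(g\in\mathcal V). \tag{4.2}$$

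**Lemma 4.1.** *Let $f$ belong to the closed span of the scores in $L_2(P_\theta)$, and let $c=P_\theta fS$. Then*

$$E_\theta|c|_n^2\le(1+\kappa)P_\theta f^2\ \text{ for all }n,\qquad \limsup_nE_\theta|c|_n^2\le P_\theta f^2.$$

**Proof.** Choose $g\in\mathbf R^k$ so that $g^TS$ is the projection of $f$ on the first $k$ scores. Then $c_{(k)}=J_kg$ and $g^TJ_kg\le P_\theta f^2$. For $v\in\mathbf R^k$,

$$\begin{aligned}2c^Tv-v^T\bar Bv-|v|^2/n&=[2g^T\bar B_kv-v^T\bar B_kv]+[2g^T(J_k-\bar B_k)v-|v|^2/n]\\&\le g^T\bar B_kg+n|(J_k-\bar B_k)g|^2.\end{aligned}$$

By (2.5), the right side has mean at most $g^TJ_kg+P_\theta|B_kg|^2\le(1+\kappa)P_\theta f^2$. Monotone convergence in $k$ proves the first bound.

By that bound and the triangle inequality, it suffices to prove the second bound for $f=g^TS$ with $g\in\mathcal V$. Then $c=Jg$. Put

$$b(x)=B(x)g,\qquad z_n=\frac1n\sum_i\,[b(X_i)-Jg].$$

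We have $c=\bar Bg-z_n$, and $E_\theta|\bar Bg|_n^2\le P_\theta f^2$ by (4.2). It remains to show that $E_\theta|z_n|_n^2\to0$.

By (2.5), $P_\theta|b|^2\le\kappa g^TJg$. Also $J_k^2\le P_\theta B_k^2\le\kappa J_k$, so $J$ is a bounded self-adjoint operator on $\ell_2$. Two applications of the Cauchy–Schwarz inequality give

$$P_\theta|v^Tb|\le(v^TJv)^{1/2}(g^TJg)^{1/2}$$

for $v\in\mathcal V$, and hence for $v\in\ell_2$. Thus $b$ is almost surely orthogonal to $\ker J$. Equivalently, it lies in the closure of $J\mathcal V$.

Choose an orthonormal basis $e_1,e_2,\dots$ of that closure with every $e_l\in J\mathcal V$. Write

$$z_n=\sum_{l\le N}(e_l^Tz_n)e_l+z_{n,N}.$$

By (4.2), $E_\theta|z_{n,N}|_n^2\le\sum_{l>N}P_\theta(e_l^Tb)^2$, which tends to zero as $N\to\infty$, uniformly in $n$. For fixed $l$,

$$|(e_l^Tz_n)e_l|_n^2=n(e_l^Tz_n)^2\cdot\frac{|e_l|_n^2}{n}.$$

The first factor is uniformly integrable, by the central limit theorem and the constancy of its mean. The second is at most one by (4.2). It tends to zero in probability, because the first bound of the lemma applies to $e_l\in J\mathcal V$. So the product tends to zero in mean. Let $n\to\infty$ and then $N\to\infty$. □

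**Proof of Theorem 2.2.** We first prove

$$\limsup_n\,nE|\Psi-\psi_n^*|^2\le E\operatorname{tr}V. \tag{4.3}$$

Treating each coordinate separately, we may take $d=1$ for this step. Let $\Theta_{>k}=(\Theta_{k+1},\Theta_{k+2},\dots)$. Given $(X^n,\Theta_{>k})$, the negative log density of the first $k$ coordinates has Hessian $\mathrm{Id}+n\bar B_k$. By Condition 1, the sequence of partial derivatives of $\psi$ is $c(\theta)=P_\theta\tilde\psi_\theta S$. Apply (4.1) and take expectations to get

$$nE\operatorname{Var}(\Psi\mid X^n,\Theta_{>k})\le\int E_\theta|c(\theta)|_n^2\,\Pi(d\theta).$$

The posterior of $\Theta$ is absolutely continuous with respect to $\Pi$. By Kolmogorov's zero-one law, its tail $\sigma$-field is trivial. Reverse martingale convergence under the posterior shows that the left side increases to $nE\operatorname{Var}(\Psi\mid X^n)$ as $k\to\infty$. Lemma 4.1 and Fatou's lemma, with the integrable majorant $(1+\kappa)V$, now give (4.3).

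Return to general $d$, and put $\xi_n=\sqrt n(\Psi-\psi_n^*)$ and $Q_n=\sqrt n(\psi_n'-\psi_n^*)$. By (4.3) and the central limit theorem, $(Q_n,V)$ is tight. Let $(Q,V)$ be a limit in law along a subsequence. By Proposition 2.1, $\xi_n$ converges in law along that subsequence to $Q+V^{1/2}\zeta$, with $\zeta$ independent of $(Q,V)$. Fatou's lemma and (4.3) give

$$E|Q|^2+E\operatorname{tr}V\le E\operatorname{tr}V.$$

Thus $Q=0$, and $\psi_n^*$ is efficient. Moreover $\xi_n\to V^{1/2}\zeta$ in law, with convergence of second moments, so $|\xi_n|^2$ is uniformly integrable.

By Lemma 3.4 and Proposition 2.1, the law of $\xi_n$ given $X^n$ is within $o_P(1)$ of $N(0,V)$ in variation. Integrate the bounded function $yy^T\min(1,M/|y|^2)$ against both laws, and let $n\to\infty$ and then $M\to\infty$. Uniform integrability gives $n\,\mathrm{COV}(\Psi\mid X^n)\to V$ in $L_1(P)$. This proves a).

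Condition 3 holds with $T_n=\psi_n^*$. So under Condition 2, Theorem 2.1 gives $I(\Psi;X^n)=C_n+o(1)$, that is, $EL_n\to E\Lambda$. The normal density in (2.6) has the same first two moments as $w_n$. Hence the expectation in (2.6) equals

$$EL_n+\tfrac12E\log\det[2\pi e\,n\,\mathrm{COV}(\Psi\mid X^n)].$$

By a), the logarithm converges in probability and has a uniformly integrable positive part. The limit superior of the display is therefore at most $E\Lambda+\frac12E\log\det(2\pi eV)=0$. Relative entropy is nonnegative, so (2.6) follows. □

## 5. $L_1$ approximation of the posterior

We now prove Proposition 2.1 and part c) of Theorem 2.1. The idea is to reveal $\eta$ together with a noisy copy of $U$. This localizes the posterior without tests and without identifiability.

**Proof of Proposition 2.1.** Fix the $j$th slicing and $\sigma>0$. Let

$$U_n=U+\sigma\zeta/\sqrt n,\qquad \bar S_n=n^{-1/2}\sum_iS(X_i),\qquad J_\sigma=J+\sigma^{-2}\mathrm{Id}.$$

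Let $\mu_{n,j,\sigma}$ be the conditional law of $\Psi$ given $(\eta,U_n,X^n)$.

*Step 1: the conditional law of $U$.* In the coordinate $t=\sqrt n(u-U)$, the conditional density of $U$ given $(\eta,U_n,X^n)$ is proportional to $R_n(t)\phi(\zeta-t/\sigma)$, where

$$R_n(t)=\frac{\pi(U+t/\sqrt n\mid\eta)}{\pi(U\mid\eta)}\prod_{i=1}^n\frac{p_{U+t/\sqrt n,\eta}(X_i)}{p_{U,\eta}(X_i)}.$$

We set $R_n(t)=0$ outside the range of the slicing. Direct integration gives $ER_n(t)\le1$.

The ratio of priors tends to one in mean, by continuity of translation in $L_1(\mathbf R^k)$. Quadratic mean differentiability implies that $P_\theta S=0$ and that the logarithm of the product equals $t^T\bar S_n-\frac12t^TJt+o_P(1)$ (van der Vaart 1998, Theorem 7.2). So, for fixed $t$,

$$R_n(t)-R_n^*(t)=o_P(1),\qquad\text{where } R_n^*(t)=\exp(t^T\bar S_n-\tfrac12t^TJt).$$

The common limit law has mean one. Since $R_n(t)\ge0$ and $ER_n(t)\le1$, the sequence $R_n(t)$ is uniformly integrable.

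Let $J^+$ be the Moore–Penrose inverse. Almost surely $\bar S_n$ lies in the range of $J$, so $\sup_tR_n^*(t)=\exp(\frac12\bar S_n^TJ^+\bar S_n)$. This supremum is tight, because $E\bar S_n^TJ^+\bar S_n\le k$. Let $N_{n,M}$ be the event that it is at most $M$. Then $E[|R_n(t)-R_n^*(t)|;N_{n,M}]$ is at most $1+M$ and tends to zero for each $t$.

Since $\zeta$ is independent of these variables and $\int E\phi(\zeta-t/\sigma)\,dt<\infty$, dominated convergence applies on $N_{n,M}$. Letting $M\to\infty$ gives

$$\int|R_n(t)-R_n^*(t)|\,\phi(\zeta-t/\sigma)\,dt=o_P(1).$$

On the other hand,

$$R_n^*(t)\phi(\zeta-t/\sigma)=\phi(\zeta)\exp\{t^T(\bar S_n+\zeta/\sigma)-\tfrac12t^TJ_\sigma t\}.$$

Its integral is at least $\phi(\zeta)(2\pi)^{k/2}\det J_\sigma^{-1/2}$, which is positive and free of $n$. We may therefore normalize. The conditional law of $t$ is within $o_P(1)$ in variation of

$$\nu_n=N\big(J_\sigma^{-1}(\bar S_n+\zeta/\sigma),\,J_\sigma^{-1}\big).$$

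*Step 2: passage to $\Psi$.* Fix a regular point $\theta=(u,\eta)$ at which $A$ has rank $d$. Put

$$F_n(t)=\sqrt n\,[\psi(u+t/\sqrt n,\eta)-\psi(\theta)],$$

with the value zero where this is undefined. Add rows $A'$ to $A$ to form an invertible matrix $\tilde A$. The maps $G_n(t)=\tilde A^{-1}(F_n(t),A't)$ converge to the identity in $C^1$ on each ball, so they are eventually one-to-one there.

If $\nu$ has a continuous, compactly supported density, the change of variables formula gives $\|\nu\circ G_n^{-1}-\nu\|\to0$. Taking images contracts the variation norm. Hence this convergence holds for every density, uniformly over $L_1$-compact sets.

The means of $\nu_n$ are tight and its covariance is fixed. So the images of $\nu_n$ under $F_n$ and under $A$ differ by $o_P(1)$. It follows that, on the event $\{\operatorname{rank}A=d\}$,

$$\Big\|\mu_{n,j,\sigma}-N\Big(\Psi+\frac{AJ_\sigma^{-1}(\bar S_n+\zeta/\sigma)}{\sqrt n},\ \frac{AJ_\sigma^{-1}A^T}{n}\Big)\Big\|=o_P(1). \tag{5.1}$$

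*Step 3: removal of the extra information.* Since $A=P_\theta\tilde\psi_\theta S^T$, its rows lie in the range of $J$. Thus $AJ_\sigma^{-1}\to AJ^+$ as $\sigma\to\infty$. The function $AJ^+S$ is the projection in Condition 1(ii). Hence $AJ^+A^T\to V$ as $j\to\infty$, and $A$ eventually has rank $d$. Moreover,

$$E_\theta\big|AJ_\sigma^{-1}(\bar S_n+\zeta/\sigma)-\sqrt n(\psi_n'-\Psi)\big|^2=P_\theta|AJ_\sigma^{-1}S-\tilde\psi_\theta|^2+\sigma^{-2}\operatorname{tr}(AJ_\sigma^{-2}A^T).$$

The right side is free of $n$. For almost every $\theta$ it tends to zero as $\sigma\to\infty$ and then $j\to\infty$. By (5.1) and bounded convergence,

$$\lim_{j\to\infty}\limsup_{\sigma\to\infty}\limsup_{n\to\infty}E\|\mu_{n,j,\sigma}-\phi_n\|=0. \tag{5.2}$$

Finally, $E(\mu_{n,j,\sigma}-\phi_n\mid X^n)=w_n-\bar w_n$, and conditional expectation does not increase the expected norm. □

**Proof of Theorem 2.1, part c).** Here $\eta$ is constant and the index $j$ plays no role. Let $\gamma_\theta=N(\theta,\sigma^2\mathrm{Id}/n)$. Given $X^n$, the law of $(\Theta,U_n)$ differs from the product $\Pi(\cdot\mid X^n)\times\gamma_{\hat\theta_n}$ by $E(\|\gamma_\Theta-\gamma_{\hat\theta_n}\|\mid X^n)$. It differs from the product of its own marginals by at most twice as much. Therefore

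$$E\|\mu_{n,j,\sigma}-w_n\|\le2E\min\{2,\sqrt n|\hat\theta_n-\Theta|/\sigma\}.$$

Let $n\to\infty$ and then $\sigma\to\infty$. By (5.2), $E\|w_n-\phi_n\|\to0$. Proposition 2.1 and Lemma 3.4 finish the proof. □

## 6. Applications

We give three applications. The first has nuisance functions of arbitrarily low smoothness, the second has a nonzero correction, and the third identifies a reference prior.

**Missing data.** We observe $X=(Z,R,RY)$, where $Z\in[0,1]^m$, and $R,Y\in\{0,1\}$ are independent given $Z$. With $G$ the logistic function and $a,b,c$ continuous, let

$$P(R=1\mid Z)=G(a(Z)),\qquad P(Y=1\mid Z)=G(b(Z)),\qquad Z\sim f=e^c\Big/\int e^c.$$

The parameter of interest is the mean outcome $\psi=\int G(b)f$. Over Hölder classes for $a$ and $b$ whose exponents sum to less than $m/2$, its minimax rate is slower than $n^{-1/2}$ (Robins et al. 2009). The next result needs no smoothness and allows arbitrary dependence among the three functions.

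**Proposition 6.1.** *Let $(a,b,c)$ be any centered Gaussian element of $C([0,1]^m,\mathbf R^3)$ with full support, with an independent standard normal constant added to $b$. Then all conclusions of Theorem 2.2 hold, with*

$$V=\int\frac{G'(b)}{G(a)}\,f+\operatorname{Var}_fG(b).$$

*In particular, $I(\Psi;X^n)=\frac12\log\frac n{2\pi e}-\frac12E\log V+H(w)+o(1)$.*

**Proof.** A centered Gaussian element of a separable Banach space is an almost surely convergent series in an orthonormal basis of its reproducing kernel Hilbert space, with independent standard normal coefficients. That Hilbert space embeds continuously and is dense in the support (van der Vaart and van Zanten 2008).

Adjoining $\varphi_1=(0,1,0)$, we may write $(a,b,c)=\sum_j\theta_j\varphi_j$, with $\Omega$ the set of uniform convergence. For $v\in\mathcal V$ put $(a_v,b_v,c_v)=\sum_j v_j\varphi_j$. These triples are dense, and their components are bounded by $c_0|v|$ for some constant $c_0$.

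The model is smooth along each slicing, with locally bounded scores. The score and the negative Hessian in direction $v$ are

$$v^TS=(R-G(a))a_v+R(Y-G(b))b_v+c_v-\int c_vf,$$

$$v^TBv=G'(a)a_v^2+RG'(b)b_v^2+\operatorname{Var}_fc_v .$$

So $0\le v^TBv\le2c_0^2|v|^2$ and $P_\theta v^TBv=P_\theta(v^TS)^2$. This gives concavity and (2.5) with constant $\kappa$.

Let

$$\tilde\psi_\theta=\frac{R(Y-G(b))}{G(a)}+G(b)-\psi.$$

Then $P_\theta\tilde\psi_\theta\,v^TS=\int G'(b)b_vf+\operatorname{Cov}_f(G(b),c_v)$, which is the derivative of $\psi$ in direction $v$. Also, $\tilde\psi_\theta$ is the score in the continuous direction $(0,1/G(a),G(b))$, so it lies in the closed span of the $S_j$. Its variance is the stated $V$, and

$$\tfrac14e^{-\sup|b|}\le V\le1+e^{\sup|a|}.$$

Gaussian suprema have exponential moments of every order. Hence Condition 1 and the moment hypotheses hold, and $\log V$ is integrable.

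For Condition 2 take $\eta=\theta_{>1}$. Since $\partial\psi/\partial\theta_1=\int G'(b)f\ge\frac14e^{-\sup|b|}$, we have $w(\Psi\mid\eta)\le4e^{\sup|b|}$. The information for $\theta_1$ is at most $1/4$, so $h\le|\theta_1-\theta_1'|$ along the slice. The ball in (2.1) therefore has conditional probability at least $r\phi(|\theta_1|+1)$. Take $\rho=4e^{\sup|b|}+1/\phi(|\theta_1|+1)$. □

**Regression.** We observe $X=(Z,Y)$, with $Z$ uniform on $[0,1)$ and $Y=\theta_0+g(Z)+e$, where $e$ is an independent standard normal error. Let $\varphi_{ml}$ be the Haar function with values $\pm1$ on the $l$th dyadic interval of length $2^{-m}$. Put

$$g=\sum_{m\ge1}g_m,\qquad g_m=\frac{\tau_m}m\sum_{l=1}^{2^m}\theta_{ml}\varphi_{ml},\qquad \psi=\theta_0+\int g^2,$$

where $\theta_0$ and the $\theta_{ml}$ are independent standard normal. Thus $\psi$ is the mean plus the variance of the regression function.

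**Proposition 6.2.** *For each of the following priors, Conditions 1–3 hold with $V=1+4\int g^2$.*

*(i) If every $\tau_m=1$, then $\Delta_n\to0$.*

*(ii) If the $\tau_m$ are further independent standard normal coordinates, then $\Delta_n\to\frac12E\log(1+2/V)>0$, and*

$$I(\Psi;X^n)=\tfrac12\log\frac n{2\pi e}-\tfrac12E\log(V+2)+H(w)+o(1).$$

The proof of (ii) uses a resolution so fine that no two observations share an interval. This device is familiar from lower bounds such as those of Ritov and Bickel (1990) and Ritov et al. (2014, Section 2).

**Proof.** Slice by $\theta_0$ and the coordinates of levels $m\le j$. Under either prior, the scores almost surely span the same space as $e$ and the $e\varphi_{ml}(Z)$ with $m\le j$. So Condition 1 holds with $\tilde\psi_\theta=(1+2g(Z))e$. Under either prior $E\int g^4<\infty$. Condition 2 holds with $\eta$ consisting of all coordinates except $\theta_0$, and $\rho=1/\phi(|\theta_0|+1)$.

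Let $T_n^0=\bar Y+n^{-1}\sum_i(Y_i-\bar Y)^2-1$ and $q=g+g^2-\int g^2$. Expanding the square gives

$$T_n^0-\psi_n'=\frac1n\sum_i(e_i^2-1)+\frac1n\sum_iq(Z_i)-(\bar Y-\theta_0)^2. \tag{6.1}$$

It follows that $\sqrt n\,E|T_n^0-\Psi|$ is bounded, so Condition 3 holds.

In case (i) the log-likelihood is a concave quadratic, with $P_\theta B_k=J_k$ and $B_k\le(1+\sum_mm^{-2})\,\mathrm{Id}$. Theorem 2.2 applies, and (2.4) gives $\Delta_n\to0$.

In case (ii), $q$ is a mean zero element of $L_2[0,1]$ determined by $P_\Theta$. Let $\hat q$ be a consistent mean zero estimator of it, based on the first $n'=\lfloor\sqrt n\rfloor$ observations. Put $T_n=T_n^0-n^{-1}\sum_{i>n'}\hat q(Z_i)$. Chebyshev's inequality, applied conditionally, turns (6.1) into

$$\sqrt n(T_n-\psi_n')=n^{-1/2}\sum_i(e_i^2-1)+o_P(1). \tag{6.2}$$

Now take $m=\lceil3\log_2n\rceil$, and put

$$s=\tau_m^2/m^2,\qquad W_i=g_m(Z_i)+e_i,\qquad \varepsilon_i=\frac{W_i}{\sqrt{1+s}},\qquad \chi_n=\frac1n\sum_i\varepsilon_i^2.$$

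Let $\mathcal F_n$ be generated by $Z^n$ and the coordinates outside level $m$. The data are determined by $\mathcal F_n$ and $W^n$.

With probability at least $1-1/n$, the $Z_i$ occupy distinct intervals of level $m$. We work on this event, conditionally on $\mathcal F_n$. Given $s$, the pairs $(\varepsilon_i,e_i)$ are then independent and bivariate normal, with standard marginals and correlation $(1+s)^{-1/2}$. So $n^{-1/2}\sum_i(\varepsilon_i^2-e_i^2)$ has conditional mean zero and variance $4s/(1+s)=o_P(1)$. By (6.2),

$$\psi_n'=T_n-(\chi_n-1)+o_P(n^{-1/2}). \tag{6.3}$$

The variables $s$ and $\chi_n$ and the direction of $W^n$ are independent. The length of $W^n$ is a function of $\log(1+s)+\log\chi_n$. By Scheffé's lemma, $m^2\log(1+s)$ converges in variation to a chi-square law with one degree of freedom. Also $m^2\log\chi_n=o_P(1)$. By continuity of translation in $L_1$, the law of

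$$\big(\log(1+s)+\log\chi_n,\ \chi_n\big)$$

is within $o(1)$ in variation of that of the independent pair $(\log(1+s),\chi_n)$.

Standardized chi-square laws converge to the normal in variation. Hence the law of $\sqrt n(\chi_n-1)$ given $(\mathcal F_n,W^n)$ converges to $N(0,2)$ in expected variation. The same is then true of its law given $X^n$.

By (6.3), $\phi_n$ is within $o_P(1)$ of $\phi_{T_n-(\chi_n-1),\hat V_n/n}$. Conditioning on $X^n$ and using Proposition 2.1, we obtain

$$E\|w_n-\phi_{T_n,(\hat V_n+2)/n}\|\to0.$$

By Lemma 3.1, $L_n$ converges in law to $-\frac12\log[2\pi(V+2)]-\frac12\zeta^2$. It is uniformly integrable by Section 3. Both assertions follow from (3.1) and (2.4). □

**Reference priors.** Let $\Pi$ satisfy the hypotheses of Theorem 2.2 b). Keep the conditional prior given $\Psi$, and replace $w$ by any density $w'$ with $w'\le Mw$ for some $M$. The expansion $I(\Psi;X^n)=C_n+o(1)$ holds for the new prior as well.

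To see this, note that the new joint law is at most $M$ times the old one. So Conditions 1 and 3, the integrability of the two logarithms in Condition 2, and the efficiency of the old posterior mean are inherited. The proof of Theorem 2.1 uses (2.1) only through (3.2), and that bound persists with the factor $M$.

Now put $v(y)=\exp\{-\frac12E(\log\det V\mid\Psi=y)\}$. Let $\mathcal K$ be a set of positive prior probability on which $v/w$ is bounded, and let $w^*$ be the density proportional to $v$ on $\mathcal K$. For $w'$ as above and supported on $\mathcal K$,

$$I(\Psi;X^n)=\frac d2\log\frac n{2\pi e}+\log\int_{\mathcal K}v-D(w'\,\|\,w^*)+o(1).$$

Among these priors, $w^*$ is the unique maximizer of the constant term. This is the marginal reference prior of Berger and Bernardo (1989), obtained here with an infinite dimensional nuisance parameter.
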